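# Strict feasibility of the logarithmic barrier for state constraints with collocated controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study barrier methods for linear-quadratic control of second order elliptic and parabolic equations. The coefficients are symmetric, bounded, measurable, and independent of time, and the parabolic problems have natural boundary conditions. A lower bound on the state is imposed where the control acts, either in the domain or on the boundary. We assume that this bound is generated by a bounded control which stays strictly below the upper control bound, if there is one. For elliptic equations we prove, in every dimension, that the state keeps the distance $e^{-C/\mu}$ from the bound for the logarithmic barrier, and $c\mu^{q/(q-1)}$ for the rational barrier of any order $q>1$. For parabolic equations the second estimate persists, and the logarithmic barrier is strictly feasible before the final time. In both cases the barrier multiplier has no singular part. Examples show that these estimates are sharp for bounded sets of data in dimension $d\ge3$, that contact at the final time can occur, and that the condition on the control bound cannot be dropped.

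**Key words.** interior point methods in function space, optimal control, state constraints, strict feasibility, maximum principle

**AMS subject classifications.** 90C51, 49M05, 49K20, 35B50

## 1. Introduction

In finite dimensions the minimizer of a barrier problem lies in the interior of the feasible set, and interior point algorithms are built on this fact. For pointwise state constraints it can fail, because a barrier integral may stay finite when the state touches the bound on a null set. Schiela [12] showed that the optimality system may then contain a singular measure, and gave an example with a scalar control in which this happens for the logarithmic barrier. His remedy is a rational barrier with derivative $-\mu^q/z^q$. If the state is Hölder continuous, then integrability of $z^{-q}$ excludes contact for large $q$. For distributed elliptic control in $d\le3$ dimensions he obtains strict feasibility for $q>d$ [12, Theorem 7.2].

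Rational barriers underlie the function space algorithms in [13, 14], while Kruse and Ulbrich [10] avoid the integral barrier altogether. The recent work of Azmi and De Marchi [1] excludes contact by the same Hölder criterion. For ordinary differential equations the logarithmic barrier is known to suffice [11]. These arguments weigh the singularity of the barrier against the smoothness of the state, so the order they require grows with the dimension. To our knowledge it has remained open whether the logarithmic barrier really fails for the standard problems of distributed control.

We show that it does not, and that the dimension plays no role. What matters is that the control acts where the constraint is imposed, and that it is strong enough to lift the state off the bound (Assumption 2.2). Under these conditions we prove the following for a lower bound $\underline y$.

- For elliptic equations the barrier function is bounded *pointwise* along the central path, uniformly in $\mu$. Hence $y-\underline y\ge e^{-C/\mu}$ for $q=1$, and $y-\underline y\ge c\mu^{q/(q-1)}$ for $q>1$ (Theorem 5.2). In particular, the condition $q>d$ in [12, Theorem 7.2] is unnecessary.
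- For parabolic equations with natural boundary conditions the estimate for $q>1$ still holds. For $q=1$ contact is possible only at the final time, and it never produces a singular measure (Theorem 6.5).

Thus the formal optimality system is exact. Except for the parabolic case with $q=1$, the central path is analytic and Newton's method converges locally in $L_\infty$. Two-sided state constraints are covered under further hypotheses (Theorem 7.1), which include the continuity setting of [12].

The elliptic proof rests on one observation. If $-\Delta z=u$ and $-\Delta u=-l'(z)$, then
$$\Delta\big(\tfrac12u^2+l(z)\big)=|\nabla u|^2+l''(z)|\nabla z|^2\ge0,$$
so the running cost obeys a maximum principle. Auxiliary functions of this type are classical for fourth order equations [15]. We implement the idea with the convexity inequality of Kato type used in [2]. In the parabolic case the state and adjoint operators differ, and the conclusion itself is false at the final time. There we use a multiscale argument with heat kernels.

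Both proofs bound the adjoint state uniformly in $\mu$. For the unregularized elliptic problem such a bound is due to Casas, Mateos, and Vexler [6]; for the parabolic case see [7] and the discussion in [5]. Bounding a potential by its values near the contact set is an old device, used for the biharmonic obstacle problem in [3]. Lemma 6.4 is a version of the growth estimate for parabolic obstacle problems, cf. [4]. The new difficulty is that a barrier multiplier is spread over the whole domain, and that we need a *lower* bound on the slack.

## 2. State constrained optimal control problems

For $\alpha>0$ and $\gamma\ge0$ we consider
$$\min\ J(u):=\frac\gamma2\|y_u-y_d\|_{L_2(D)}^2+\frac\alpha2\|u\|_{L_2(Q)}^2\quad\text{s.t.}\quad y_u\ge\underline y,\quad \underline u\le u\le\overline u\ \text{ on }Q. \tag{2.1}$$

### 2.1. Function spaces and equality constraints

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain. Let $\kappa\in L_\infty(\Omega;\mathbb R^{d\times d})$ be symmetric and uniformly positive definite, let $0\le a\in L_\infty(\Omega)$, and set
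$$\mathfrak a(y,v):=\int_\Omega \kappa\nabla y\cdot\nabla v+ayv\,dx .$$
The control acts on a set $\Gamma$ with a measure $\nu$.

- For *distributed control*, $\Gamma=\overline\Omega$, $\nu$ is the Lebesgue measure, and $\beta:=2$.
- For *boundary control*, $\Gamma=\partial\Omega$, $\nu$ is the surface measure, and $\beta:=1$.

**Assumption 2.1.** One of the following holds.

(E) $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\}$ for a measurable, possibly empty set $\Gamma_D\subset\partial\Omega$, and $\mathfrak a$ is coercive on $V$. The state $y_u\in V$ solves $\mathfrak a(y_u,v)=\int_\Gamma uv\,d\nu$ for all $v\in V$. We set $D=\Omega$, $Q=\Gamma$, $\sigma=\nu$.

(P) The state solves $\langle\partial_ty_u,v\rangle+\mathfrak a(y_u,v)=\int_\Gamma uv\,d\nu$ for all $v\in H^1(\Omega)$ on $]0,T[$, with $y_u(0)=y_0\in C(\overline\Omega)$. We set $D=\Omega\times]0,T[$, $Q=\Gamma\times[0,T]$, $\sigma=\nu\otimes dt$.

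Moreover, $y_d\in L_{s_*}(D)$ for a finite $s_*\ge2$, with $s_*>d/2$ in case (E) and $s_*>d/2+1$ in case (P).

Let $S$ be the linear part of $u\mapsto y_u|_Q$, and $S^*$ its adjoint. In case (E) we have $S^*=S$. Let $p_0=p_0(u)$ be the restriction to $Q$ of the solution of the adjoint equation with volume source $\gamma(y_d-y_u)$. Then $J'(u)=\alpha u-p_0$.

All these solution operators preserve order and are bounded in $L_2$. For large finite $r$, both $S$ and $S^*$ map $L_r(Q)$ to $L_\infty(Q)$, and
$$\|y_u\|_{L_\infty(D)}\le C(1+\|u\|_{L_r(Q)}),\qquad \|p_0\|_{L_\infty(Q)}\le C\|y_d-y_u\|_{L_{s_*}(D)} . \tag{2.2}$$
These standard estimates follow by Stampacchia's truncation method [16] in case (E), and from Appendix A in case (P).

### 2.2. Inequality constraints

**Assumption 2.2.** There are $\epsilon,\tau>0$ and $f,\breve u\in L_\infty(Q)$ with the following properties.

(i) Each of $\underline u,\overline u$ belongs to $L_\infty(Q)$ or is absent.

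(ii) In case (E), $\underline y\in H^1(\Omega)\cap L_\infty(\Omega)$, $\underline y+\epsilon\le0$ on $\Gamma_D$, and
$$\mathfrak a(\underline y+\epsilon,v)\le\int_\Gamma fv\,d\nu\qquad\forall\,0\le v\in V.$$
In case (P), $\underline y$ solves the state equation with control $f$ and a continuous initial value $\underline y(0)\le y_0-\epsilon$.

(iii) $\max\{\underline u,f\}+\tau\le\breve u\le\overline u-\tau$.

Condition (iii) can always be satisfied if $\overline u$ is absent. We write $z=z_u:=y_u-\underline y$ for the slack. By comparison $z_{\breve u}\ge c\epsilon$, so $\breve u$ is a Slater point.

### 2.3. Barrier problems

As in [12], for $q\ge1$ and $\mu>0$ let
$$l(z):=-\mu\ln z\quad(q=1),\qquad l(z):=\frac{\mu^q}{(q-1)z^{q-1}}\quad(q>1),$$
and $l(z):=\infty$ for $z\le0$. Thus $|l'(z)|=\mu^q/z^q$. The barrier problem is to minimize
$$F_\mu(u):=\frac\gamma2\|y_u-y_d\|^2_{L_2(D)}+\int_Q\phi(u)+l(z_u)\,d\sigma,\qquad \phi(u):=\frac\alpha2u^2+l(u-\underline u)+l(\overline u-u),$$
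over $L_2(Q)$. Terms belonging to absent bounds are omitted. The *formal optimality system* is
$$\phi'(u)=p,\qquad p=p_0(u)+S^*|l'(z_u)| . \tag{2.3}$$

We fix $q$ and $\mu_0$, and let $\mu\in]0,\mu_0]$. Constants $c,C>0$ never depend on $\mu$. In sections 4–6 they depend only on the differential operator, $Q$, $\alpha,\gamma,s_*,q,\mu_0,\epsilon,\tau$, and bounds for the norms of the data.

### 2.4. Outline

Section 3 lists examples. In section 4 we derive a pointwise inequality between the control and the adjoint state. Sections 5 and 6 deduce strict feasibility from it for elliptic and parabolic equations, respectively. Section 7 treats two-sided constraints and smoothness of the central path, and section 8 shows the limits of the results.

## 3. Examples

The model problem of [12, section 5.4] has distributed control, $\Gamma_D=\emptyset$, $d\le3$, $y_d\in L_2(\Omega)$, $\underline y=0$, a bounded $\underline u$, and no upper control bound. It satisfies our assumptions with $s_*=2$ and $f=\epsilon a$.

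More generally, let $\kappa$ be Lipschitz continuous and $\underline y$ smooth. For distributed control, Assumption 2.2(ii) holds in case (E) if $\underline y\le-\epsilon$ on $\Gamma_D$ and the conormal derivative of $\underline y$ is nonpositive on the rest of the boundary. It holds in case (P) if that derivative vanishes and $\underline y(0)<y_0$ on $\overline\Omega$.

For boundary control one may take any negative constant $\underline y$ in case (E). In case (P) with $a=0$ one may take any constant below $\min y_0$.

In most of these examples $S$ does not map $L_2(Q)$ into $C(Q)$ once $d$ is large. We do not require this.

## 4. Minimizers of barrier problems and their optimality conditions

**Lemma 4.1.** *Let $u\in L_\infty(Q)$ satisfy (2.3), with $z_u>0$ a.e., $|l'(z_u)|\in L_1(Q)$, and $p\in L_\infty(Q)$. Then $u$ is the unique minimizer of $F_\mu$ in $L_2(Q)$.*

*Proof.* For $v\in L_2(Q)$ the integral $\int|l'(z_u)|\,S|v|\,d\sigma=\int|v|\,S^*|l'(z_u)|\,d\sigma$ is finite. We may therefore integrate the pointwise convexity inequalities and obtain
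$$F_\mu(u+v)\ge F_\mu(u)+\int_Q(\phi'(u)-p)v\,d\sigma+\frac\alpha2\|v\|_{L_2(Q)}^2 .\qquad\square$$

We construct solutions of (2.3) from an *auxiliary problem*, in which $F_\mu$ is minimized subject to $|u|\le n$, where $n\ge\|\breve u\|_\infty+1$. In case (E) we also replace $l(z_u)$ by $l_\eta(z_u)$. Here $0<\eta<\min\{\epsilon,1\}$, and $l_\eta$ equals $l$ on $[\eta,\infty[$ and is continued by its tangent below $\eta$.

Let $\Pi$ be the pointwise inverse of $\phi'$, and let $C_0$ bound $|\phi'(\breve u)|$ for all $\mu\le\mu_0$. Since $\phi''\ge\alpha$,
$$\Pi(p)\ge\breve u-\alpha^{-1}(C_0-p)^+,\qquad|\Pi(p)|\le C(1+|p|). \tag{4.1}$$

**Lemma 4.2.** *The auxiliary problem has a minimizer $u$, and $\|u\|_{L_2(Q)}\le C$ independently of $n$ and $\eta$. Moreover,*
$$u=\operatorname{Proj}_{[-n,n]}\Pi(p),\qquad p=p_0+w,\qquad w=S^*\lambda\ge0. \tag{4.2}$$
*In case (E), $\lambda=|l_\eta'(z)|$. In case (P), $z\ge0$ on $\overline D$ and $\lambda=|l'(z)|\sigma+m$, where $|l'(z)|\in L_1(Q)$ and $m\ge0$ is a finite measure on $\{P\in Q:z(P)=0\}$.*

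*Proof.* The functional is convex and lower semicontinuous, and the admissible set is weakly compact, so a minimizer exists. Comparison with $\breve u$ gives the $L_2$ bound, because $l$ and $l_\eta$ are bounded below by $-\mu|\cdot|$.

In case (E) the state terms are differentiable. In case (P), $S:L_r(Q)\to C(Q)$ is continuous, and $b(z)=\int_Ql(z)\,d\sigma$ is continuous at $z_{\breve u}$. The sum and chain rules [8, Propositions I.5.6 and I.5.7] therefore provide a multiplier $-\lambda\in\partial b(z)$. By [12, Proposition 4.6], every such $\lambda$ has the stated form.

In both cases $u$ minimizes $\int\phi(v)-pv\,d\sigma$ over $|v|\le n$. It then minimizes the integrand almost everywhere, which is (4.2). Finally, for boundary control in case (P), $z$ solves the homogeneous equation in $D$ and is nonnegative on the parabolic boundary. Hence $z\ge0$ on $\overline D$. $\square$

The next lemma says that the control pushes the state away from the bound wherever the potential $w$ is large.

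**Lemma 4.3.** *Let $\vartheta=1-2/s_*<1$. There are $c_0,C>0$ such that for every sufficiently large $n$ we have $\|p_0\|_\infty\le Cn^\vartheta$ and*
$$u-f\ \ge\ c_0\Theta-\alpha^{-1}(\Theta-w)^+ \tag{4.3}$$
*a.e. in $Q$, with a number $\Theta\in[1,Cn^\vartheta]$. All these quantities are independent of $\mu$ and $\eta$.*

*Proof.* We have $\|y_u\|_\infty\le Cn$ and $\|y_u\|_{L_2(D)}\le C$. Interpolation and (2.2) give $\|p_0\|_\infty\le Cn^\vartheta$.

If $\overline u$ is present, then $y_u\le C$, and hence $p_0\ge-C$. The first inequality in (4.1) survives the projection, since $|\breve u|\le n$. This gives (4.3) with a constant $\Theta$ and $c_0=\tau/\Theta$.

If $\overline u$ is absent, then $\phi'(v)\le\alpha v$, so $u\ge\min\{n,p/\alpha\}$. Choose $\Theta=C_1n^\vartheta\ge1$ with $\|p_0\|_\infty+\alpha\|f\|_\infty\le\Theta/2$. For large $n$ we have $n-\|f\|_\infty\ge\Theta/(2\alpha)$. Thus $u-f\ge\alpha^{-1}\min\{\Theta/2,\,w-\Theta/2\}$, which is (4.3) with $c_0=1/(2\alpha)$. $\square$

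*Remark* 4.4. Suppose that $w\le C\Theta$ with $C$ independent of $n$ and $\eta$. Then (4.1) gives $|\Pi(p)|\le Cn^\vartheta$. Since $\vartheta<1$, we can fix $n$, independently of $\mu$ and $\eta$, such that the projection in (4.2) is inactive. Then $\phi'(u)=p$, and $\Theta$, $\|u\|_\infty$, and $\|p\|_\infty$ are bounded by constants.

## 5. Strict feasibility for elliptic equations

### 5.1. A maximum principle for the running cost

Let $\Phi$ be convex with $\Phi(0)=0$, and let $\Phi'$ be bounded, Lipschitz continuous, and piecewise $C^1$. For $v\in H^1(\Omega)$ and $0\le\zeta\in V\cap L_\infty(\Omega)$ the chain rule yields
$$\mathfrak a(v,\Phi'(v)\zeta)-\mathfrak a(\Phi(v),\zeta)=\int_\Omega\Big(\Phi''(v)\,\kappa\nabla v\cdot\nabla v+a\big(v\Phi'(v)-\Phi(v)\big)\Big)\zeta\,dx\ \ge\ 0. \tag{5.1}$$

**Proposition 5.1.** *In case (E), suppose that $u\in L_\infty(Q)$ and $w=S|l_\eta'(z)|$ satisfy (4.3) a.e. on $\{z<\epsilon\}\cap Q$, with $\Theta\ge1$. Then $w\le C\Theta$, and*
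$$l_\eta(z)-l(\epsilon)-l'(\epsilon)(z-\epsilon)\le\frac{\Theta^2}{2\alpha}\qquad\text{a.e. on }\{z<\epsilon\}, \tag{5.2}$$
*both in $\Omega$ and on $Q$.*

*Proof.* Put $v:=z-\epsilon$, and define
$$\Phi(v):=l_\eta(\epsilon+v)-l(\epsilon)-l'(\epsilon)v\quad(v\le0),\qquad\Phi(v):=0\quad(v\ge0).$$
Then $\lambda_1:=-\Phi'(v)=(|l_\eta'(z)|-|l'(\epsilon)|)^+$ is bounded and vanishes where $z\ge\epsilon$. Since $v\ge0$ on $\Gamma_D$, we have $\Phi(v)\in V$. For $\zeta$ as above, (5.1) and Assumption 2.2(ii) give
$$\mathfrak a(\Phi(v),\zeta)\le-\mathfrak a(v,\lambda_1\zeta)\le-\int_\Gamma(u-f)\lambda_1\zeta\,d\nu .$$

Next let $w_1:=S\lambda_1$, regarded as an element of $V$. It satisfies $0\le w_1\le w\le w_1+C$. On $[0,\infty[$ define the convex function
$$\Psi(s):=c_0\Theta s+\frac{((\Theta-s)^+)^2-\Theta^2}{2\alpha},\qquad\Psi'(s)=c_0\Theta-\frac{(\Theta-s)^+}{\alpha}.$$
Applying (5.1) to $\Psi$, we get
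$$\mathfrak a(\Psi(w_1),\zeta)\le\int_\Gamma\Psi'(w_1)\lambda_1\zeta\,d\nu .$$

Where $\lambda_1>0$, (4.3) gives $\Psi'(w_1)\le\Psi'(w)\le u-f$. Hence $E:=\Phi(v)+\Psi(w_1)\in V$ satisfies $\mathfrak a(E,\zeta)\le0$. Testing with truncations of $E^+$ shows $E\le0$. Consequently
$$\Phi(v)+c_0\Theta w_1\le\frac{\Theta^2}{2\alpha}.$$
Both terms on the left are nonnegative, and both assertions follow. $\square$

**Theorem 5.2.** *Suppose that Assumptions 2.1(E) and 2.2 hold, and let $q\ge1$. For every $\mu\in]0,\mu_0]$, $F_\mu$ has a unique minimizer $u$. It solves the formal optimality system (2.3), and*
$$\|u\|_\infty+\|p\|_\infty\le C,\qquad l(y_u-\underline y)\le C\quad\text{a.e. in }\Omega\text{ and on }Q .$$
*In particular,*
$$y_u-\underline y\ge e^{-C/\mu}\quad(q=1),\qquad\qquad y_u-\underline y\ge c\,\mu^{q/(q-1)}\quad(q>1).$$

*Proof.* Apply Lemma 4.3 and Proposition 5.1 to the auxiliary problem, and fix $n$ as in Remark 4.4. The left-hand side of (5.2) is decreasing in $z$. Its value at $z=\eta$ tends to infinity as $\eta\to0$, while the right-hand side does not depend on $\eta$. For small $\eta$ we conclude $z>\eta$.

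Hence $u$ solves (2.3), and it is the minimizer by Lemma 4.1. Now (5.2) yields $l(z)\le l(\epsilon)+\epsilon|l'(\epsilon)|+\Theta^2/(2\alpha)\le C$. $\square$

### 5.2. Discretized control problems

The same argument gives a distance to the bound that does not degenerate under mesh refinement.

**Proposition 5.3.** *Let $\mathbf A$ be a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. Let $\mathbf M$ be a positive diagonal matrix. Replace the state equation by $\mathbf Ay=\mathbf Mu$ and all integrals by $\mathbf M$-weighted sums. If $\mathbf A(\underline y+\epsilon)\le\mathbf Mf$ and Assumption 2.2(iii) holds, then the barrier minimizer satisfies*
$$\max_i l(z_i)\le l(\epsilon)+\epsilon|l'(\epsilon)|+\frac{(C_0+\|p_0\|_\infty)^2}{2\alpha},\qquad p_0=\gamma\mathbf A^{-1}\mathbf M(y_d-y).$$

*Proof.* In finite dimensions (2.3) holds. By (4.1) we get (4.3) with $\Theta=C_0+\|p_0\|_\infty$ and $c_0\Theta=\tau$. Write $(\mathbf Av)_i=\sum_{j\ne i}|\mathbf A_{ij}|(v_i-v_j)+a_iv_i$ with $a_i\ge0$. Convexity gives $(\mathbf A\Phi(v))_i\le\Phi'(v_i)(\mathbf Av)_i$, which replaces (5.1). Since $\mathbf A^{-1}\ge0$, the proof of Proposition 5.1 applies with any sufficiently small $\eta$. $\square$

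This bound is mesh independent whenever the data are uniformly bounded and $\mathbf A^{-1}\mathbf M$ is uniformly bounded from the discrete $L_2$ norm to the maximum norm.

## 6. Strict feasibility for parabolic equations

We write $P=(x,t)$, $P'=(x',t')$, and use the kernels $k_h$ and $K$ and the constant $c_1$ of Appendix A. Let $u,z,\lambda,w$ be as in Lemma 4.2, and put $g:=u-f$. For $0\le s<t$,
$$z(P)=\int_\Omega k_{t-s}(x,\xi)z(\xi,s)\,d\xi+\int_{\{s<t'<t\}}K(P,P')g(P')\,d\sigma(P'). \tag{6.1}$$
We define $w(P)=\int_QK(P',P)\,d\lambda(P')\in[0,\infty]$ at every $P\in\overline D$. For $t<s\le T$ the semigroup property gives
$$w(P)=\int_\Omega k_{s-t}(x,\xi)w(\xi,s)\,d\xi+\int_{\{t<t'\le s\}}K(P',P)\,d\lambda(P'). \tag{6.2}$$

With section 7 in mind, we use (4.3) only on the set
$$N:=\big\{P'\in Q:\ |P'-P|\le\rho\ \text{ for some }P\in Q\text{ with }z(P)\le\epsilon\big\},$$
where $\rho>0$ is fixed. For problem (2.1) any $\rho$ will do. Apart from this we use only $\|g\|_{L_1(Q)}\le C$ and $z(\cdot,0)\ge\epsilon$. The constants in section 6.1 may depend on $\rho$ and $c_0$, but not on $n$ or $\Theta$.

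### 6.1. Bounds on the dual variables

Let $P\in Q$, $z(P)\le\epsilon$, and $0<h\le t$. On $N$ we have $g\ge-\Theta/\alpha$, and off $N$ we can use (A.4). Together with (A.2) this gives
$$\int_{\{t-h<t'<t\}\setminus N}K(P,P')|g|\,d\sigma\le Ch^2,\qquad\int_{\{t-h<t'<t\}}K(P,P')g^-\,d\sigma\le C\Theta h^{\beta/2}. \tag{6.3}$$

Call a pair $(P,r)\in Q\times]0,\infty[$ *critical* if
$$z(P)\le\Theta r^\beta\le\epsilon_1 .$$
The constant $\epsilon_1\le\epsilon$ is chosen in the next lemma. Put $L:=4/c_1^2\ge4$.

**Lemma 6.1.** *There are constants $\epsilon_1$ and $R$ such that for every critical pair $(P,r)$ there is $P_1=(x_1,t_1)\in Q$ with*
$$|x_1-x|\le Rr,\qquad 2Lr^2\le t-t_1\le R^2r^2,\qquad w(P_1)\le\Theta .$$

*Proof.* By (6.1) with $s=0$ and (6.3), $z(P)\ge c\epsilon-C\Theta t^{\beta/2}$. For small $\epsilon_1$ this implies
$$t^{\beta/2}\ge c\,(\epsilon/\epsilon_1)\,r^\beta,\qquad\text{and also}\qquad r^\beta\le\epsilon_1. \tag{6.4}$$

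Let $0<\theta<1/2$ and $B\ge2L/\theta$ be constants to be chosen, and put $h:=Br^2$ and
$$W:=\{P'\in Q:\ \theta h\le t-t'\le h,\ |x'-x|\le\sqrt h/\theta\}.$$
If $\epsilon_1$ is small in terms of $\theta$ and $B$, then (6.4) gives $h\le t$ and $W\subset N$.

By (A.3), $\int_WK(P,\cdot)\,d\sigma\ge c_2h^{\beta/2}$, with $c_2$ independent of $\theta$. By (A.1) and (A.2), the integral of $K(P,\cdot)$ over the rest of the slab $\{t-h<t'<t\}$ is at most $\omega(\theta)h^{\beta/2}$, where
$$\omega(\theta)=C\big(\theta^{\beta/2}+e^{-c_1/(2\theta^2)}\big).$$

Suppose that $w>\Theta$ throughout $W$. Then $g\ge c_0\Theta$ a.e. on $W$. Since $z\ge0$, (6.1) and (6.3) yield
$$\Theta r^\beta\ge z(P)\ge c_0c_2\Theta h^{\beta/2}-\alpha^{-1}\omega(\theta)\Theta h^{\beta/2}-Ch^2 .$$
Choose first $\theta$ such that $\omega(\theta)/\alpha\le c_0c_2/4$. Then choose $B$ such that $c_0c_2B^{\beta/2}>2$. Finally choose $\epsilon_1$ so small that also $Ch^2\le c_0c_2h^{\beta/2}/4$. The right-hand side then exceeds $\Theta r^\beta$, a contradiction. Hence $W$ contains the desired point, with $R=\sqrt B/\theta$. $\square$

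**Lemma 6.2.** *Every critical pair $(P,r)$ satisfies $r^\beta\,|l'(\Theta r^\beta)|\le C\Theta$.*

*Proof.* Let $t_0:=t-(L+1)r^2$ and $\Sigma:=(\Gamma\cap B(x,r))\times[t_0,t_0+r^2]$. Then $\sigma(\Sigma)$ is comparable to $r^{d+\beta}$. We first bound the mean of $z$ over $\Sigma$.

For $|x'-x|\le r$ we have $|x'-\xi|^2\ge\frac12|x-\xi|^2-r^2$. So for $h\le r^2$, (A.1) gives
$$k_h(x',\xi)\le Ch^{-d/2}e^{-c_1|x'-\xi|^2/(2h)}\;e^{-c_1|x-\xi|^2/(4r^2)} .$$
Let $\xi\in\overline\Omega$ and $s\in[t_0,t_0+r^2]$, so that $Lr^2\le t-s\le(L+1)r^2$. Using (A.2), and then the lower bound in (A.1) with our choice of $L$, we obtain
$$\int_\Sigma K(P',(\xi,s))\,d\sigma(P')\le Cr^\beta e^{-c_1|x-\xi|^2/(4r^2)}\le Cr^{d+\beta}k_{t-s}(x,\xi).$$

Now write (6.1) at $P'\in\Sigma$ with starting time $t_0$, replace $g$ by $g^+$, and integrate over $\Sigma$. This gives
$$\int_\Sigma z\,d\sigma\le Cr^{d+\beta}\Big(\int_\Omega k_{t-t_0}(x,\xi)z(\xi,t_0)\,d\xi+\int_{\{t_0<t'<t\}}K(P,\cdot)g^+\,d\sigma\Big).$$
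By (6.1) the bracket equals $z(P)+\int_{\{t_0<t'<t\}}K(P,\cdot)g^-\,d\sigma$. By (6.3) this is at most $C\Theta r^\beta$.

The function $|l'|$ is convex, decreasing, and homogeneous. Jensen's inequality therefore gives $\lambda(\Sigma)\ge c\,r^{d+\beta}|l'(\Theta r^\beta)|$. The point $P_1$ of Lemma 6.1 satisfies $t_0-t_1\ge r^2$, so $K(\cdot,P_1)\ge cr^{-d}$ on $\Sigma$. Hence $\Theta\ge w(P_1)\ge cr^{-d}\lambda(\Sigma)$, which proves the claim. $\square$

**Proposition 6.3.** *We have $w\le C\Theta$ everywhere on $\overline D$.*

*Proof.* Define $r_0$ by $\Theta r_0^\beta=\epsilon_1$, and let $r_j:=2^{-j}r_0$. Fix $P\in\overline D$ and set
$$Z_j:=\{P'\in Q:\ |x'-x|\le r_j,\ t\le t'\le t+r_j^2\}.$$
Call the index $j$ *active* if $Z_j$ contains a point $P'$ for which $(P',r_j)$ is critical.

*Step 1. If $j$ is active, then*
$$\int_{Q\setminus Z_{j+1}}K(\cdot,P)\,d\lambda\le C\Theta. \tag{6.5}$$
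Let $r=r_{j+1}$, and let $P_1$ be given by Lemma 6.1 for $(P',r_j)$. Then $|x_1-x|\le Cr$ and $Lr^2\le t-t_1\le Cr^2$. Let $t<s\le\min\{t+r^2,T\}$, and suppose that $s=t+r^2$ or $|\xi-x|\ge r$. By (A.1) and the choice of $L$,
$$k_{s-t}(x,\xi)\le Cr^{-d}e^{-c_1|x-\xi|^2/(2r^2)}\le Ck_{s-t_1}(x_1,\xi).$$
The part of the integral in (6.5) with times up to $t+r^2$ is thus at most $Cw(P_1)$. The remaining part is absent if $t+r^2\ge T$. Otherwise it equals $\int_\Omega k_{r^2}(x,\xi)w(\xi,t+r^2)\,d\xi$, which is at most $Cw(P_1)$ by the same comparison and (6.2) at $P_1$. Since $w(P_1)\le\Theta$, (6.5) follows.

*Step 2. If $0$ is active, then $w(P)\le C\Theta$.* If all indices are active, let $j\to\infty$ in (6.5) and use monotone convergence. Otherwise there is an active $j$ such that $j+1$ is not active. Then $z>\Theta r_{j+1}^\beta$ on $Z_{j+1}$, and $m$ vanishes there. By (A.2), and by Lemma 6.2 at the radius $r_j$,
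$$\int_{Z_{j+1}}K(\cdot,P)\,d\lambda\le Cr_{j+1}^\beta|l'(\Theta r_{j+1}^\beta)|\le C\Theta .$$
We add this to (6.5).

*Step 3. The remaining points.* Let $G:=\{P\in Q:z(P)\le\epsilon_1/2\}$ and $w_1:=S^*(\lambda|_G)$. Off $G$ the density of $\lambda$ is at most $|l'(\epsilon_1/2)|$, so $w\le w_1+C$.

Since $z$ is uniformly continuous, there is $\delta>0$ such that $0$ is active for every $P\in\overline D$ within distance $\delta$ of $G$. At these points $w_1\le C\Theta$ by Step 2. At all other points we use (6.2) for $w_1$, together with (A.4) and $\int_\Omega k_h\,d\xi\le1$. For $M(t):=\sup_xw_1(x,t)$ this gives
$$M(t)\le\max\{C\Theta,\ M(s)+C_\delta\,\lambda(Q)(s-t)^2\}\qquad(t<s\le T).$$
We have $M(T)=0$. Iterating over a uniform partition of $[t,T]$ and letting its width tend to zero yields $M(t)\le C\Theta$. $\square$

### 6.2. Distance to the bound

We now fix $n$ as in Remark 4.4. Then $\Theta$, $w$, $|g|$, and $z$ are bounded by constants.

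Lemma 6.2 is empty for $q=1$, where the estimate is scale invariant. The logarithmic barrier needs a summation over all scales, and for this we need an upper bound on $z$ in the *future* of a point. Let $\varrho(P,P'):=|x-x'|+|t-t'|^{1/2}$.

**Lemma 6.4.** *For all $P,P'\in\overline D$ we have $z(P')\le C\big(z(P)+\varrho(P,P')^\beta\big)$.*

*Proof.* Fix $P$ and a number $\delta>z(P)$, and set
$$M:=\sup_{P'\in\overline D}\frac{z(P')}{\delta+\varrho(P,P')^\beta}<\infty .$$
Let $P'\ne P$ and $r:=\varrho(P,P')$. If $t<2r^2$, then (6.1) gives $z(P)\ge c\epsilon-Cr^\beta$. Since $z$ is bounded, $z(P')\le C(\delta+r^\beta)$.

Otherwise let $s:=t-2r^2$, so that $r^2\le t'-s\le3r^2$. By (6.1) and (A.2),
$$z(P')\le\int_\Omega k_{t'-s}(x',\xi)z(\xi,s)\,d\xi+Cr^\beta .$$
Split the integral at $|\xi-x|=Br$. On the inner part $k_{t'-s}(x',\xi)\le C_Bk_{t-s}(x,\xi)$. By (6.1) at $P$, this part is at most $C_B(z(P)+Cr^\beta)$.

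On the outer part we use $z(\xi,s)\le M(\delta+(|\xi-x|+2r)^\beta)$. By the Gaussian upper bound, this part is at most $\frac12M(\delta+r^\beta)$ if $B$ is a large constant. Altogether $M\le C+M/2$, so $M\le C$. Now let $\delta\downarrow z(P)$. $\square$

**Theorem 6.5.** *Suppose that Assumptions 2.1(P) and 2.2 hold, and let $q\ge1$. For every $\mu\in]0,\mu_0]$, $F_\mu$ has a unique minimizer $u$. It solves the formal optimality system (2.3), with no singular measure, and $\|u\|_\infty+\|p\|_\infty\le C$. Everywhere on $Q$,*
$$y_u-\underline y\ge e^{-C/\mu}\,(T-t)^{\beta/2}\quad(q=1),\qquad\qquad y_u-\underline y\ge c\,\mu^{q/(q-1)}\quad(q>1).$$

*Proof.* Let $q>1$ and $P\in Q$ with $z(P)\le\epsilon_1$. Every positive $\delta\in[z(P),\epsilon_1]$ can be written as $\Theta r^\beta$ with a critical pair $(P,r)$. Lemma 6.2 gives $\mu^q\delta^{1-q}\le C$. Hence $z(P)\ge c\mu^{q/(q-1)}$, and in particular $m=0$.

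Let $q=1$, $P\in Q$, and $t<T$. For $|\xi-x|\le\sqrt h$, Lemma 6.4 gives $z(\xi,t+h)\le C(z(P)+h^{\beta/2})$. With (A.3) we obtain
$$C\ge w(P)\ge c\mu\int_0^{T-t}\frac{h^{\beta/2-1}\,dh}{z(P)+h^{\beta/2}}=\frac{2c\mu}{\beta}\,\ln\Big(1+\frac{(T-t)^{\beta/2}}{z(P)}\Big).$$
This is the asserted estimate.

It follows that $m$ is concentrated on $H\times\{T\}$, where $H:=\{x\in\Gamma:z(x,T)=0\}$. For small $r$,
$$C\ge w(x,T-r^2)\ge cr^{-d}m(B(x,r)\times\{T\}).$$
So $m$ is absolutely continuous with respect to the Lebesgue measure on $\mathbb R^d\times\{T\}$.

For boundary control, $H\subset\partial\Omega$ is a Lebesgue null set. For distributed control, Lemma 6.4 gives $z(x,t)\le C(T-t)$ for $x\in H$. Since $1/z\in L_1(Q)$, the set $H$ is null in this case too. Hence $m=0$.

For every $q$, therefore, $u$ solves (2.3), and Lemma 4.1 completes the proof. $\square$

## 7. The central path

### 7.1. Two-sided state constraints

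We add a constraint $y_u\le\overline y$ on $Q$ and the corresponding barrier term. Constants may now also depend on the moduli of continuity of the data.

**Theorem 7.1.** *Suppose that Assumption 2.1 holds with natural boundary conditions, and that:*

(i) *$\underline y$ and $\overline y$ are continuous, and Assumption 2.2 holds both for the lower bound and, after the reflection $(y,u)\mapsto(-y,-u)$, for the upper bound;*

(ii) *there is $u_S\in L_\infty(Q)$ such that $u_S$ and $y_{u_S}$ have distance at least $\tau$ from all their bounds;*

(iii) *both control bounds are present, or the problem is elliptic with distributed control and $d\le3$.*

*Then the conclusions of Theorem 5.2 or 6.5, respectively, hold for both $y_u-\underline y$ and $\overline y-y_u$. In (2.3), $|l'(z_u)|$ is replaced by $|l'(y_u-\underline y)|-|l'(\overline y-y_u)|$.*

*Proof.* We form the auxiliary problem with both barriers and large $n$. Lemma 4.2 holds with $u_S$ as the comparison control, and now $p=p_0+\underline w-\overline w$ with $\underline w=S^*\underline\lambda$ and $\overline w=S^*\overline\lambda$. By (iii) and Appendix A, the states lie in a compact subset of $C(Q)$ that is independent of $\mu,n,\eta$. Also $\|p_0\|_\infty\le C$.

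We first bound the masses, as in [12, Proposition 5.6]. Pointwise minimality of $u$ and convexity give $p(u_S-u)\le\phi'(u_S)(u_S-u)$. Integration yields
$$\langle\underline\lambda-\overline\lambda,\,y_{u_S}-y_u\rangle\le C.$$
Where $y_u-\underline y<\tau/2$ we have $y_{u_S}-y_u\ge\tau/2$, and elsewhere $\underline\lambda$ has bounded density. The symmetric statement holds for $\overline\lambda$. Hence both multipliers have bounded mass.

Assumption 2.2 remains valid if $\epsilon$ is decreased, so let $\epsilon\le\tau/2$. By equicontinuity, the subsets $\{y_u-\underline y\le\epsilon\}$ and $\{\overline y-y_u\le\epsilon\}$ of $Q$ have distance at least $2\rho$, for a fixed $\rho>0$. The kernel of $S^*$ is bounded away from the diagonal, and $\overline\lambda$ has bounded density outside the second set. Thus $\overline w\le C$ on the $\rho$-neighborhood $N$ of the first set.

By (4.1), inequality (4.3) holds on $N$ for $\underline w$, with a constant $\Theta$. Proposition 5.1 or 6.3 gives $\underline w\le C$, and by reflection $\overline w\le C$. So $p$ is bounded independently of $n$ and $\eta$. The proofs of Theorems 5.2 and 6.5 now apply to each slack. $\square$

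### 7.2. Smoothness and Newton's method

**Corollary 7.2.** *In the setting of Theorem 5.2, 6.5, or 7.1, let the equation be elliptic or let $q>1$. Then the central path $\mu\mapsto u(\mu)$ is real analytic from $]0,\infty[$ to $L_\infty(Q)$. For each $\mu$, Newton's method for the formal optimality system converges locally quadratically in $L_\infty(Q)$.*

*Proof.* We write the proof for one state constraint. The state has positive distance from its bound. So has the control, because $\phi'(u)=p$ is bounded. Hence
$$(u,\mu)\mapsto\phi'(u)-p_0(u)+S^*l'(z_u)$$
is analytic near $(u(\mu),\mu)$ as a map from $L_\infty(Q)\times\mathbb R$ to $L_\infty(Q)$.

Its derivative in $u$ is $\phi''(u)+\mathcal K$, where $\alpha\le\phi''(u)\in L_\infty(Q)$ and $\mathcal K$ is self-adjoint and positive semidefinite on $L_2(Q)$. The derivative is therefore invertible on $L_2(Q)$.

By (2.2), $\mathcal K$ maps $L_r$ to $L_\infty$, and by duality it maps $L_1$ to $L_1$. Interpolation shows that on $L_s$, $2\le s\le r$, it lowers $1/s$ by at least $1/(2r)$. A finite bootstrap shows that the derivative is invertible on $L_\infty(Q)$. The implicit function theorem and the local convergence theorem for Newton's method now apply. $\square$

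## 8. Sharpness and lack of strict feasibility

Unless stated otherwise, in this section $\Omega$ is the unit ball, the control is distributed, and the boundary conditions are natural. We take $\kappa=I$, $a=\alpha=1$, and $y_0=0$. The function $\chi(x):=|x|^2-|x|^4/2$ satisfies $\chi\ge|x|^2/2$ and has vanishing normal derivative.

### 8.1. The estimates cannot be improved

We prescribe a smooth slack $z\ge0$ with vanishing normal derivative, and with $z(\cdot,0)>0$ in case (P). Suppose that $|l'(z)|$ is integrable and that $u:=S^*|l'(z)|$ is bounded. Put $y_d:=y_u$ and $\underline y:=y_u-z$, and impose no control bounds. Then (2.3) holds, so $u$ minimizes $F_\mu$.

Assumption 2.2 holds with $f=u+\Delta z-z+\epsilon$ in case (E), and with $f=u-\partial_tz+\Delta z-z$ in case (P). All data are bounded in terms of $\|u\|_\infty$ and $\|z\|_{C^2}$.

**Proposition 8.1.** (i) *Let $d\ge3$ and $q\ge1$. There are elliptic problems, one for each $\mu\in]0,1]$ and with uniformly bounded data, for which $l(\min z)=1$. The same holds for parabolic problems, with the minimum attained at $t=T/2$. Thus $\min z=e^{-1/\mu}$ for $q=1$, and $\min z=c\mu^{q/(q-1)}$ for $q>1$.*

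(ii) *Let $d\ge1$, $q=1$, and $\mu>0$. There is a parabolic problem satisfying Assumptions 2.1 and 2.2 for which $z(0,t)=T-t$. In particular, the state touches the bound at the final time.*

*Proof.* (i) Choose $\delta$ with $l(\delta)=1$, and let $z=\delta+\chi$. The Green function is at most $C|x-\xi|^{2-d}$. By rearrangement,
$$S|l'(z)|\le C\int_0^1r\,|l'(\delta+r^2/2)|\,dr=C\big(l(\delta)-l(\delta+\tfrac12)\big)\le C .$$
In case (P) take $z=\delta+\chi+(t-T/2)^2$. Its potential is dominated by the elliptic one.

(ii) Let $z=\chi+T-t$ and $\theta=T-t$. Then
$$S^*|l'(z)|(x,t)=\mu\int_0^\theta\int_\Omega\frac{k_h(x,\xi)}{\chi(\xi)+\theta-h}\,d\xi\,dh .$$
The range $h\le\theta/2$ contributes at most $\mu$. The remaining range contributes at most
$$C\mu\,\theta^{-d/2}\int_{\mathbb R^d}e^{-c_1|x-\xi|^2/\theta}\ln\big(1+\theta/|\xi|^2\big)\,d\xi\le C\mu .\qquad\square$$

The data in Proposition 8.1 depend on $\mu$. Distances of the same size also occur for one fixed smooth problem. In case (P) take $a=\gamma=0$, $T=1$, $\underline y=2t-1$, and no control bounds. By Jensen's inequality the minimizer is constant in space, and (2.3) becomes
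$$\dot z=u-2,\qquad\dot u=l'(z),\qquad z(0)=1,\qquad u(1)=0 .$$
The quantity $\frac12\dot z^2-l(z)$ is conserved. As $\mu\to0$, $z$ converges uniformly to the optimal slack $1-t$ [12, Theorem 6.3]. So $\ddot z\to0$ uniformly on $[0,1/2]$, and $\dot z(0)\to-1$. Consequently
$$l(z(1))=2-\tfrac12\dot z(0)^2+l(1)\to\tfrac32 .$$
For the logarithmic barrier this means $z(1)=e^{-(3/2+o(1))/\mu}$.

### 8.2. The hypotheses cannot be dropped

Assumption 2.2(iii) cannot be replaced by a Slater condition.

**Proposition 8.2.** *In case (E) let $d\ge3$, $1\le q<d/2$, $\gamma=0$, $-\underline u=\overline u=1$, and $\underline y=\frac12-4\chi$. This problem has a Slater point, and Assumption 2.2(i) and (ii) hold. For all small $\mu$ the barrier multiplier contains a Dirac measure at the origin, with mass bounded away from zero.*

*Proof.* The control $3/4$ is a Slater point. By [12, Theorem 5.4 and Proposition 4.6], applied in $L_r$, the minimizer satisfies $u=\Pi(S^*\lambda)$ with $\lambda=|l'(z)|\sigma+m$. By uniqueness it is radial.

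Since $|y_u|\le1$ and $|\Delta y_u|\le2$, we have $|y_u(x)-y_u(0)|\le|x|^2/d$. Therefore $z\ge z(0)+|x|^2$. So $m$ is supported at the origin, and $\|l'(z)\|_{L_1}\le C\mu^q$ because $2q<d$.

Suppose that the mass of $m$ tends to zero along a sequence $\mu\to0$. Then $S^*\lambda\to0$ in $L_1$. Since $|u|\le\min\{1,S^*\lambda\}$, we get $u\to0$ in $L_r$, and $y_u\to0$ uniformly. This contradicts $y_u(0)\ge1/2$. $\square$

The second order of the equation is essential as well. Consider the state equation $(1-\Delta)^2y=u$ on a flat torus of dimension $d\ge3$. Let $z\ge0$ be smooth with a single nondegenerate zero. Then $1/z\in L_r$ for some $r>\max\{1,d/4\}$, so $(1-\Delta)^{-2}(\mu/z)$ is bounded. The construction of section 8.1 yields a bound $\underline y$, generated by a bounded control, which the logarithmic barrier minimizer touches.

## 9. Conclusion and outlook

For the second order problems considered here, singular measures on the central path are not caused by the dimension or by rough coefficients. They are absent whenever the control acts on the constraint set and can follow the bound with some margin. The order of the barrier then determines only how close the state can come to the bound. The guaranteed distance is exponentially small for the logarithmic barrier, and polynomial for every $q>1$. This remains a reason to prefer rational barriers in computations, but their order need not grow with $d$.

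We have not treated parabolic equations with Dirichlet conditions, two-sided state constraints without Theorem 7.1(iii), or semilinear equations. For systems without a comparison principle, such as linear elasticity, we do not know whether the logarithmic barrier is strictly feasible.

## Appendix A. Heat kernels

Let $k_h(x,\xi)$ be the heat kernel of $\mathfrak a$ on $H^1(\Omega)$. It is symmetric, continuous on $]0,\infty[\times\overline\Omega\times\overline\Omega$, and has the semigroup property. For $0<h\le T$ we have $e^{-\|a\|_\infty T}\le\int_\Omega k_h(x,\xi)\,d\xi\le1$. Moreover, there is $c_1\in]0,1]$ with
$$c_1h^{-d/2}e^{-|x-\xi|^2/(c_1h)}\le k_h(x,\xi)\le c_1^{-1}h^{-d/2}e^{-c_1|x-\xi|^2/h}. \tag{A.1}$$
For $a=0$ these are the two-sided Gaussian bounds for the Neumann problem on a Lipschitz domain, which follow from volume doubling and the Poincaré inequality [9, 17]. A bounded $a\ge0$ changes the kernel by a factor between $e^{-\|a\|_\infty h}$ and $1$.

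We have $\nu(B(x,r))\le Cr^{d-2+\beta}$ for all $x$ and $r$. The reverse inequality holds, with another constant, for $x\in\Gamma$ and $r\le\sqrt T$. Summation over dyadic annuli gives, for every $b>0$,
$$\int_\Gamma h^{-d/2}e^{-b|x-\xi|^2/h}\,d\nu(\xi)\le C_b\,h^{\beta/2-1}\qquad(x\in\overline\Omega). \tag{A.2}$$
The lower bound in (A.1) gives
$$\int_{\Gamma\cap B(x,\sqrt h)}k_h(x,\xi)\,d\nu(\xi)\ge c\,h^{\beta/2-1}\qquad(x\in\Gamma). \tag{A.3}$$
Set $K(P,P'):=k_{t-t'}(x,x')$ for $t'<t$, and $K(P,P'):=0$ otherwise. By (A.1),
$$K(P,P')\le C_\delta\,|t-t'|^2\qquad\text{if }|P-P'|\ge\delta. \tag{A.4}$$

In case (P), $K$ is the kernel of $S$. In case (E) with $\Gamma_D=\emptyset$ the kernel is $\int_0^\infty k_h\,dh$, where $k_h$ decays exponentially for large $h$ by coercivity. Both kernels are bounded away from the diagonal.

Cutting off small $h$ approximates $S$ by operators with continuous kernels. By (A.1) and (A.2), the approximation converges in the norm of operators from $L_r(Q)$ to $C(Q)$ for large $r$. Hence $S$ is compact between these spaces. For elliptic distributed control with $d\le3$ one may take $r=2$, since $\|k_h(x,\cdot)\|_{L_2}\le Ch^{-d/4}$.
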